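\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathcal S^{d-1}}
\newcommand{\tr}{^\top}
\newcommand{\SHD}{\mathrm{sHD}}
\newcommand{\Sl}{\mathrm{Sl}}
\newcommand{\cSl}{\mathrm{cSl}}
\newcommand{\hmu}{\widehat\mu_n}
\newcommand{\hS}{\widehat\Sigma_n}
\newcommand{\eps}{\varepsilon}

\title{\bf Maximizing the scatter halfspace depth over its center:\\
Eighth-root rates and breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
The scatter halfspace depth (\textbf{sHD}) is a function of a matrix $\Sigma$ and a center $\mu$. The center is normally supplied by a separate location estimator. We ask what happens when the depth chooses it, that is, when \textbf{sHD} is maximized over both arguments. For normal data in any dimension $d\ge2$ the maximizer is consistent, but its center converges at the exact rate $n^{-1/8}$ and its matrix at the exact rate $n^{-1/4}$. Under $\eps$-contamination their maximum biases are of orders $\eps^{1/4}$ and $\eps^{1/2}$. We find the breakdown point exactly; it is about $0.048$ in every dimension. For the multivariate Cauchy distribution every center attains the largest possible depth $1/2$, and the maximizer is inconsistent. We characterize the distributions for which every center attains depth $1/2$.

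\section{Introduction: Scatter halfspace depth and its center}

The location halfspace depth ranks a point of $\R^d$ by the least probability of a closed halfspace that contains it \citep{Tukey1975,DG1992}. Its maximizer is the halfspace median. The scatter halfspace depth (\textbf{sHD}) ranks ellipsoids in a similar way, with slabs in place of halfspaces \citep{Zhang2002,CGR2018,PVB2018}. For a positive definite matrix $\Sigma$, a center $\mu\in\R^d$ and a direction $u$ in the unit sphere $\Sph$, put
\[
\Sl(u,\Sigma,\mu)=\bigl\{x\in\R^d\colon |u\tr(x-\mu)|\le\sqrt{u\tr\Sigma u}\bigr\},
\]
and let $\cSl(u,\Sigma,\mu)$ be the closure of its complement. The depth with respect to (w.r.t.) a probability measure $P$ is
\begin{equation}\label{eq:shd}
\SHD(\Sigma,\mu,P)=\inf_{u\in\Sph}\min\bigl\{P(\Sl(u,\Sigma,\mu)),\,P(\cSl(u,\Sigma,\mu))\bigr\}.
\end{equation}

In the statistical theory of \textbf{sHD}, the center is either known or estimated beforehand, and only $\Sigma$ is optimized. The resulting estimators behave very well. From $n$ elliptical observations with a fraction $\eps$ of contamination, the halfspace median and the deepest matrix attain the minimax error of order $\eps+\sqrt{d/n}$ \citep{CGR2018}; see \citet{BN2025} for extensions. At the normal distribution, the asymptotic breakdown point is $1/3$ both for the halfspace median \citep{DG1992} and for the deepest matrix with known center \citep{AR2025}.

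\citet{LLLNC2022} gave an exact algorithm for the sample version of~\eqref{eq:shd}. Its inputs $\Sigma$ and $\mu$ are both free, so it can compare ellipsoids with different centers. This suggests dropping the preliminary estimator. Let $P_n$ be the empirical measure of a random sample of size $n$. We call any (measurably chosen)
\[
(\hS,\hmu)\in\operatorname*{arg\,max}_{\Sigma,\,\mu}\ \SHD(\Sigma,\mu,P_n)
\]
a \emph{deepest pair}. It exists because the sample depth takes finitely many values. \emph{Does the deepest pair find the center of the data, and how accurately?} For $d=1$ it cannot, since every point is the midpoint of an interval that holds half of the data. For $d\ge2$, a single ellipsoid has to halve the data in all directions at once, and this may determine its center.

We answer the question for $d\ge2$ as follows.
\begin{itemize}
\item Every center admits a matrix of depth $1/2$ if and only if, after standardization, all projections of $P$ are invariant under $z\mapsto-1/z$ (Theorem~\ref{thm:char}). The multivariate Cauchy distribution is an example, and there $\hmu$ is inconsistent (Theorem~\ref{thm:cauchy}).
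\item For normal distributions and all other Student distributions, the deepest pair is consistent. The error of $\hmu$ is of exact order $n^{-1/8}$, and that of $\hS$ is of exact order $n^{-1/4}$. More generally, the rate of $\hmu$ at an elliptical distribution is $n^{-1/(4k)}$, where the integer $k\ge2$ is an order of contact that we define below (Theorem~\ref{thm:main}).
\item For $k=2$, the maximum biases are of orders $\eps^{1/4}$ and $\eps^{1/2}$ (Theorem~\ref{thm:bias}). The breakdown point at the normal distribution is an explicit constant, approximately $0.048$ (Theorem~\ref{thm:break}).
\end{itemize}
All lower bounds hold for every choice of the deepest pair, so no rule for breaking ties avoids them.

The use of \textbf{sHD} for simultaneous estimation of location and scatter is mentioned by \citet{Nagy2020}. We know of no earlier rates or breakdown results for the joint maximizer. \citet{MM2004} study a different depth for univariate location and scale. Limits given by minimax problems for Gaussian processes are familiar from the halfspace median \citep{BH1999}, where the rate is $n^{-1/2}$. The exponents $1/8$ and $1/4$ are known from overfitted normal mixtures \citep{CC2003,HN2016}, where a change of variance also cancels the leading effect of a change of location. The invariance of the Cauchy distribution under $z\mapsto-1/z$ is classical; see \citet{McCullagh1996}.

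Section~\ref{sec:main} contains the results for uncontaminated data, and Section~\ref{sec:cont} treats contamination. In Section~\ref{sec:ex} we compute the constants in examples. The proofs are in the Appendix.

\paragraph{Notations.}
Throughout, $d\ge2$. We write $I$ for the identity matrix, $\|\cdot\|$ for the Euclidean and the operator norm, and $\Phi$ for the standard normal distribution function. The relation $\xi_n\asymp_{\Pr}a_n$ means that for each $\alpha>0$ there is $c>0$ with $\liminf_n\Pr(c\,a_n\le\xi_n\le a_n/c)\ge1-\alpha$. A slab is a set $S(u,t,r)=\{x\colon|u\tr x-t|\le r\}$. The class $\mathcal C$ consists of all slabs and the closures of their complements, and $\|P-Q\|_{\mathcal C}=\sup_{S\in\mathcal C}|P(S)-Q(S)|$. Clearly
\begin{equation}\label{eq:lip}
|\SHD(\Sigma,\mu,P)-\SHD(\Sigma,\mu,Q)|\le\|P-Q\|_{\mathcal C}.
\end{equation}
The class $\mathcal C$ has VC dimension $O(d)$. Hence, for a sample from any distribution $Q$,
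\begin{equation}\label{eq:vc}
\Pr\Bigl(\|P_n-Q\|_{\mathcal C}\le C_0\sqrt{(d+\log(1/\alpha))/n}\Bigr)\ge1-\alpha
\end{equation}
with an absolute constant $C_0$, and $\|P_n-Q\|_{\mathcal C}\to0$ almost surely \citep[Chapters~2--4]{DL2001}.

\section{Methodology and main results}\label{sec:main}

In Section~\ref{sec:geom} we describe the distributions for which all centers attain depth $1/2$. Section~\ref{sec:order} introduces the order of an elliptical distribution, which measures how close it is to that situation. The main theorem is in Section~\ref{sec:thm}, and the exceptional case in Section~\ref{sec:exc}.

\subsection{Geometry of halving slabs}\label{sec:geom}

Define the \emph{defect} of a pair by
\[
\Delta(\Sigma,\mu,P)=\sup_{u\in\Sph}\bigl|P(\Sl(u,\Sigma,\mu))-\tfrac12\bigr|.
\]
If $P$ gives no mass to hyperplanes, then $\SHD=\frac12-\Delta$. A pair then has depth $1/2$ exactly when $\sqrt{u\tr\Sigma u}$ is a median of $|u\tr(X-\mu)|$ for every $u$, where $X\sim P$. Moving the center changes these medians. The depth remains $1/2$ as long as their squares are still given by a quadratic form in $u$.

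\begin{theorem}\label{thm:char}
Let $X\sim P$, and let $u\tr X$ have a continuous, strictly increasing distribution function for each $u\in\Sph$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\mu\in\R^d$ there is $\Sigma(\mu)$ with $\SHD(\Sigma(\mu),\mu,P)=1/2$.
\item[(ii)] There are $\mu_0\in\R^d$ and a positive definite $\Sigma_0$ such that, with $Y=\Sigma_0^{-1/2}(X-\mu_0)$, the variables $u\tr Y$ and $-1/(u\tr Y)$ have the same distribution for every $u\in\Sph$.
\end{enumerate}
In that case $\Sigma(\mu)=\Sigma_0+(\mu-\mu_0)(\mu-\mu_0)\tr$.
\end{theorem}

The proof is in Appendix~\ref{app:char}. Condition (ii) holds for the multivariate Cauchy distribution, by which we mean the elliptical Student distribution with one degree of freedom. It is preserved when $Y$ is multiplied by an independent variable $W>0$ that has the same distribution as $1/W$. Thus there are many other examples.

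\subsection{Affine invariance and the order of a distribution}\label{sec:order}

The depth~\eqref{eq:shd} is unchanged if $(\Sigma,\mu,X)$ is replaced by $(B\Sigma B\tr,B\mu+b,BX+b)$ with $B$ invertible. Among elliptical distributions, it is therefore enough to study spherical ones.

\begin{assumption}
In Theorems~\ref{thm:main}--\ref{thm:bias}, $P$ has a density and is spherically symmetric about the origin. Its marginal distribution function $F$ satisfies $F(1)=3/4$, and the marginal density $f$ is continuous and positive near $1$.
\end{assumption}

With this scaling, the true pair $(I,0)$ has depth $1/2$. The mass of a slab is
\[
p(t,r)=P(S(u,t,r))=F(r+t)+F(r-t)-1 .
\]
For small $|t|$, the equation $p(t,r)=1/2$ has a unique solution $r=g(t)$. The function $g$ is even and continuous, and $g(0)=1$.

\begin{definition}\label{def:order}
We say that $P$ is \emph{of order} $k\in\{2,3,\dots\}$ if, for some $\beta\in\R$ and $\kappa\ne0$,
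\begin{equation}\label{eq:order}
g(t)^2=1+\beta t^2+\kappa t^{2k}+o(t^{2k})\qquad\text{as }t\to0 .
\end{equation}
\end{definition}

The typical order is $k=2$. We show in Section~\ref{sec:ex} that the normal distribution and all Student distributions except the Cauchy have $k=2$ and $\beta>0$, and that every $k\ge2$ occurs.

\begin{remark}\label{rem:dichotomy}
If $f$ is positive and real-analytic on $\R$, then $g$ is analytic on $\R$. So either $P$ is of some order $k$, or $g(t)^2=1+\beta t^2$ for all $t$. In the second case $\beta=1$, because $g(t)/t\to1$ as $t\to\infty$, and we are in the situation of Theorem~\ref{thm:char}.
\end{remark}

\subsection{Main theorem}\label{sec:thm}

Let $G$ be the continuous centered Gaussian process on $\Sph$ with covariance
\[
\mathrm E\,G(u)G(v)=P\bigl(S(u,0,1)\cap S(v,0,1)\bigr)-\tfrac14 .
\]
For a continuous even function $H$ on $\Sph$, a symmetric matrix $A$ and $m\in\R^d$, put
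\[
\Psi_H(A,m)=\sup_{u\in\Sph}\Bigl|H(u)+f(1)\bigl(u\tr Au-\kappa\,(u\tr m)^{2k}\bigr)\Bigr| .
\]

\begin{theorem}\label{thm:main}
Let $P$ be of order $k$, and let $(\hS,\hmu)$ be a deepest pair of a sample from $P$. Then
\[
\|\hmu\|\asymp_{\Pr}n^{-1/(4k)},\qquad\text{and, if $\beta\ne0$,}\qquad\|\hS-I\|\asymp_{\Pr}n^{-1/(2k)} .
\]
More precisely, put
\[
m_n=n^{1/(4k)}\,\hmu,\qquad A_n=\sqrt n\,\bigl(\hS-I-\beta\,\hmu\hmu\tr\bigr).
\]
The samples, one for each $n$, and the process $G$ can be defined on a common probability space so that the following hold almost surely.
\begin{enumerate}
\item[(i)] The sequence $(A_n,m_n)$ is bounded, and each of its cluster points minimizes $\Psi_G$.
\item[(ii)] Every minimizer $(A,m)$ of $\Psi_G$ has $m\ne0$.
\item[(iii)] Let $d=k=2$ and identify $\R^2$ with $\mathbb C$. Let $\mathrm{Re}(c_0+c_2e^{-2i\theta}+c_4e^{-4i\theta})$ be the best uniform approximation of $\theta\mapsto G(e^{i\theta})$ by functions of this form. Then
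\[
\sqrt n\,\hmu^{\,4}\longrightarrow\frac{8\,c_4}{\kappa f(1)}\ne0 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The rates arise as follows. At the center $\mu$, the halving slab in direction $u$ has squared half-width $g(u\tr\mu)^2$. The matrix $I+\beta\mu\mu\tr$ reproduces the first two terms of~\eqref{eq:order}. The loss of depth is therefore only of order $\|\mu\|^{2k}$, and it competes with sampling noise of order $n^{-1/2}$. This gives the upper bounds. The lower bounds come from part (ii), which says that the term $(u\tr\mu)^{2k}$ can almost surely be used to cancel a part of the noise.

\begin{remark}
The proof covers any pair whose sample depth is within $o(n^{-1/2})$ of the maximum. In particular, it does not matter whether observations on the boundary of a slab are counted. For $d\ge3$ we do not prove that the minimizing $m$ is unique up to sign, so part (i) describes the limit points only. The exact rates do not depend on uniqueness.
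\end{remark}

\subsection{The exceptional case: Inconsistency}\label{sec:exc}

When all centers tie in the population, the sample might still favor the true one. The next theorem shows that this does not restore consistency. Its proof is in Appendix~\ref{app:cauchy}.

\begin{theorem}\label{thm:cauchy}
Suppose that $f$ and the density of $P$ are continuous and positive everywhere, and that $g(t)^2=1+t^2$ for all $t$, as for the multivariate Cauchy distribution. Then, for every $R>0$,
\[
\liminf_{n\to\infty}\ \Pr(\|\hmu\|>R)>0 .
\]
Moreover, there is a distribution $Q$ such that for all sufficiently small $\eps>0$, samples from $(1-\eps)P+\eps Q$ almost surely have $\|\hmu\|>R$ for all large $n$.
\end{theorem}

\section{Contaminated data}\label{sec:cont}

In this section the sample comes from $P_\eps=(1-\eps)P+\eps Q$, where $Q$ is an arbitrary distribution.

\subsection{Small contamination: Maximum bias}

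\begin{theorem}\label{thm:bias}
Let $P$ be of order $k$.
\begin{enumerate}
\item[(i)] There are $c,C>0$, depending only on $F$, with the following property. If $\zeta=\eps+\sqrt{(d+\log(1/\alpha))/n}\le c$, then for every $Q$, with probability at least $1-\alpha$,
\[
\|\hmu\|\le C\zeta^{1/(2k)}\qquad\text{and}\qquad\|\hS-I\|\le C\zeta^{1/k}.
\]
\item[(ii)] There are a centered normal distribution $Q$ and $c',\eps_0>0$ such that for $0<\eps\le\eps_0$, almost surely,
\[
\liminf_{n\to\infty}\|\hmu\|\ge c'\eps^{1/(2k)}\qquad\text{and}\qquad\liminf_{n\to\infty}\|\hS-I\|\ge c'|\beta|\,\eps^{1/k}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:bias}. In part (ii), $P_\eps$ is symmetric about the origin, and yet the deepest pairs stay away from the center of symmetry. This happens already for a mixture of two centered normal distributions.

\subsection{The breakdown point}

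For a marginal distribution function $F$ define
\begin{equation}\label{eq:eta}
\eta^*=\inf_{a>0}\ \sup_{z>0}\ \Bigl|F(z)+F(a/z)-\tfrac32\Bigr|,\qquad\eps^*=\frac{\eta^*}{1+\eta^*}.
\end{equation}
These numbers do not depend on the scale of $F$.

\begin{theorem}\label{thm:break}
Let $P$ be the standard normal distribution on $\R^d$, or the standard Student distribution with $\nu>1$ degrees of freedom. Then $\eps^*>0$ is the asymptotic breakdown point of the deepest pair, in the following sense.
\begin{enumerate}
\item[(i)] If $\eps<\eps^*$, there is a compact set $K$ of pairs $(\Sigma,\mu)$, with $\Sigma$ positive definite, such that for every $Q$, almost surely, $(\hS,\hmu)\in K$ for all large $n$.
\item[(ii)] If $\eps>\eps^*$, then for every $R>0$ there is $Q$ such that, almost surely, $\|\hmu\|>R$ for all large $n$.
\end{enumerate}
\end{theorem}

For the normal distribution, $\eta^*\approx0.0508$ and $\eps^*\approx0.048$. The proof, in Appendix~\ref{app:break}, shows that \emph{every} center, however remote, admits matrices $aI+\mu\mu\tr$ whose depth is at least $\frac12-\eta^*\approx0.449$, up to an arbitrarily small error. Three contaminating atoms on a line are enough to close the remaining gap.

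\begin{remark}
For comparison, let $P$ be normal and $\eps\le0.3$, and take the halfspace median as the center. It stays bounded because $\eps<1/3$. By~\eqref{eq:mix} below, the deepest matrix at that center asymptotically has defect at most $\eta^*+\eps/(1-\eps)<1/2$ w.r.t.\ $P$. So this matrix stays in a compact set too. The usual two-step estimator thus withstands more than six times as much contamination as the deepest pair.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Normal and Student distributions}

Let $f$ be three times continuously differentiable near $1$, and put $f_j=f^{(j)}(1)/f(1)$. By the implicit function theorem, $g$ is of class $C^4$ near $0$. With $g(t)=1+y$, so that $y=O(t^2)$, the equation $F(g+t)+F(g-t)=3/2$ expands to
\[
y+\tfrac12f_1y^2+\tfrac12(f_1+f_2y)t^2+\tfrac1{24}f_3t^4=o(t^4).
\]
Hence $y=-\frac12f_1t^2+\bigl(\frac14f_1f_2-\frac18f_1^3-\frac1{24}f_3\bigr)t^4+o(t^4)$. In terms of $\ell_j=(\log f)^{(j)}(1)$, the coefficients of $t^2$ and $t^4$ in $g(t)^2$ are
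\[
\beta=-\ell_1,\qquad\kappa=\tfrac1{12}\bigl(3\ell_1^2+2\ell_1^3+3\ell_1\ell_2-\ell_3\bigr).
\]

For the normal distribution let $q=\Phi^{-1}(3/4)$. Then $\ell_1=\ell_2=-q^2$ and $\ell_3=0$, so
\[
\beta=q^2\approx0.455,\qquad\kappa=\tfrac16q^4(3-q^2)\approx0.088 .
\]
Numerically, the infimum in~\eqref{eq:eta} with $F=\Phi$ is attained at $a\approx0.356$. The two extreme values $\pm0.0508$ occur at $z\approx0.15$ and at $z=\sqrt a$.

For the Student distribution with $\nu>0$ degrees of freedom and upper quartile $q$, put $w=q^2/(\nu+q^2)$. Then $\ell_1=-(\nu+1)w$, $\ell_2=-(\nu+1)w(1-2w)$ and $\ell_3=2(\nu+1)w^2(3-4w)$. This gives
\[
\beta=(\nu+1)w,\qquad\kappa=\tfrac16\nu(\nu+1)w^2\bigl(3-(\nu+5)w\bigr).
\]
The quartile $q$ equals $1$ for $\nu=1$ and strictly decreases in $\nu$ \citep{Ghosh1973}. For $\nu>1$ we get $(\nu+5)w<(\nu+5)/(\nu+1)<3$, and for $\nu<1$ both inequalities are reversed. So $\kappa$ has the sign of $\nu-1$, and the order is $2$ whenever $\nu\ne1$.

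\subsection{Distributions of higher order}

Fix $k\ge2$. The functions $1$ and $\sigma^j\Phi^{(j)}(\sigma)$, $j=0,\dots,2k$, of $\sigma>0$ are linearly independent. So there is a finite sum $D(x)=\sum_ic_i\Phi(\sigma_ix)$ with $\sum_ic_i=0$ that has a zero of exact order $2k$ at $x=1$. Scale the $c_i$ down until the standard Cauchy distribution plus $\sum_ic_iN(0,\sigma_i^{-2}I)$ has a positive density. For this distribution and $r=\sqrt{1+t^2}$, the quantity $p(t,r)-\frac12=D(r+t)+D(r-t)$ is asymptotic to a nonzero multiple of $t^{2k}$. By~\eqref{eq:lin} below, the distribution is of order $k$ with $\beta=1$. Thus all the rates $n^{-1/8},n^{-1/12},n^{-1/16},\dots$ occur.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In Section~\ref{app:loc} we locate the pairs of small defect. In Section~\ref{app:lim} we derive the limit criterion for deterministic perturbations of $P$. Section~\ref{app:nonzero} shows that for the Gaussian perturbation $G$ the true center is never optimal. These results are combined in Section~\ref{app:end}.

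\subsection{Pairs of small defect}\label{app:loc}

\begin{lemma}\label{lem:plane}
Let $P$ be spherically symmetric with a density, and let $\|\mu\|=\rho>0$. For each $\Sigma$ there are $a>0$ and $b\in\R$ such that $a+bt^2>0$ and
\[
\bigl|p\bigl(t,\sqrt{a+bt^2}\bigr)-\tfrac12\bigr|\le\Delta(\Sigma,\mu,P)\qquad\text{for all }t\in[0,\rho].
\]
\end{lemma}

\begin{proof}
Write $\mu=\rho e$, take a unit vector $e'\perp e$, and put $u_\pm=(t/\rho)e\pm\sqrt{1-t^2/\rho^2}\,e'$. Then $u_\pm\tr\mu=t$. The average of the two numbers $u_\pm\tr\Sigma u_\pm$ is $a+bt^2$, with $a=(e')\tr\Sigma e'$ and $b=(e\tr\Sigma e-a)/\rho^2$. Since $p(t,\cdot)$ is monotone, $p(t,\sqrt{a+bt^2})$ lies between the masses of the two slabs $\Sl(u_\pm,\Sigma,\mu)$.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $P$ be of order $k$. There are $\delta_0,C>0$, depending only on $F$, such that $\Delta(\Sigma,\mu,P)\le\delta\le\delta_0$ implies
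\[
\|\mu\|^{2k}\le C\delta\qquad\text{and}\qquad\|\Sigma-I-\beta\mu\mu\tr\|\le C\delta .
\]
\end{lemma}

\begin{proof}
Near $(t,r)=(0,1)$, the derivative of $p$ w.r.t.\ $r^2$ is $(f(r+t)+f(r-t))/(2r)$. By the mean value theorem,
\begin{equation}\label{eq:lin}
p(t,r)-\tfrac12=(f(1)+o(1))\,\bigl(r^2-g(t)^2\bigr)\qquad\text{as }(t,r)\to(0,1).
\end{equation}
Since $p$ is monotone in $r$, there are $t_0,\delta_1,C_1>0$ such that for all $|t|\le t_0$, $r>0$ and $\delta\le\delta_1$,
\begin{equation}\label{eq:inv}
|p(t,r)-\tfrac12|\le\delta\quad\Longrightarrow\quad|r^2-g(t)^2|\le C_1\delta .
\end{equation}
By~\eqref{eq:order},
\begin{equation}\label{eq:second}
g(\tau)^2-2g(\tau/\sqrt2)^2+g(0)^2=\kappa(1-2^{1-k})\tau^{2k}+o(\tau^{2k}).
\end{equation}
Decrease $t_0$ so that, for $0\le\tau\le t_0$, the absolute value of~\eqref{eq:second} is at least $|\kappa|\tau^{2k}/4$, and $|g(\tau)^2-1-\beta\tau^2|\le2|\kappa|\tau^{2k}$.

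Let $\mu\ne0$ and $\tau=\min\{\|\mu\|,t_0\}$. Lemma~\ref{lem:plane} and~\eqref{eq:inv} give $|a+bt^2-g(t)^2|\le C_1\delta$ on $[0,\tau]$. The three-point combination in~\eqref{eq:second} vanishes when $g(t)^2$ is replaced by $a+bt^2$. Therefore $|\kappa|\tau^{2k}/4\le4C_1\delta$. If $\delta_0$ is small, this forces $\tau<t_0$. Hence $\tau=\|\mu\|$, which is the first claim.

Now~\eqref{eq:inv} applies in every direction $u$, also when $\mu=0$. It gives
\[
|u\tr\Sigma u-1-\beta(u\tr\mu)^2|\le C_1\delta+2|\kappa|\,\|\mu\|^{2k},
\]
and the second claim follows.
\end{proof}

\subsection{The limit criterion}\label{app:lim}

\begin{lemma}\label{lem:lim}
Let $P$ be of order $k$, let $0<\delta_j\to0$, and let $H$ be continuous and even. Suppose that probability measures $P^{(j)}$ satisfy the following.
\begin{enumerate}
\item[(a)] $\|P^{(j)}-P\|_{\mathcal C}=O(\delta_j)$.
\item[(b)] $(P^{(j)}-P)(S(u,t,r))/\delta_j\to H(u)$ uniformly in $u$, as $j\to\infty$ and $(t,r)\to(0,1)$.
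\item[(c)] The supremum of the $P^{(j)}$-masses of hyperplanes is $o(\delta_j)$.
\end{enumerate}
Let the depth of $(\Sigma_j,\mu_j)$ w.r.t.\ $P^{(j)}$ be within $o(\delta_j)$ of the supremum over all pairs. Then
\[
(A_j,m_j)=\bigl(\delta_j^{-1}(\Sigma_j-I-\beta\mu_j\mu_j\tr),\ \delta_j^{-1/(2k)}\mu_j\bigr)
\]
is a bounded sequence, and each of its cluster points minimizes $\Psi_H$.
\end{lemma}

\begin{proof}
By (c), $\SHD(\Sigma,\mu,P^{(j)})=\frac12-\Delta(\Sigma,\mu,P^{(j)})+o(\delta_j)$ uniformly over all pairs. So $(\Sigma_j,\mu_j)$ minimizes the defect w.r.t.\ $P^{(j)}$ up to $o(\delta_j)$. Comparing it with $(I,0)$ and using (a) twice, we get $\Delta(\Sigma_j,\mu_j,P)=O(\delta_j)$. By Lemma~\ref{lem:loc}, $(A_j,m_j)$ is bounded.

Let $(A,m)$ range over a bounded set. Put $\mu=\delta_j^{1/(2k)}m$ and $\Sigma=I+\beta\mu\mu\tr+\delta_jA$, which is positive definite for large $j$. By~\eqref{eq:order},
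\[
u\tr\Sigma u-g(u\tr\mu)^2=\delta_j\bigl(u\tr Au-\kappa(u\tr m)^{2k}+o(1)\bigr)
\]
uniformly in $u$, $A$ and $m$. With~\eqref{eq:lin} and (b), this gives $\Delta(\Sigma,\mu,P^{(j)})/\delta_j\to\Psi_H(A,m)$ uniformly on bounded sets. Hence $\Psi_H(A_j,m_j)\le\Psi_H(A,m)+o(1)$ for each fixed $(A,m)$. Since $\Psi_H$ is continuous, the lemma follows.
\end{proof}

\subsection{The true center is never optimal}\label{app:nonzero}

For a continuous even function $h$ on $\Sph$, let $N(h)$ be its uniform distance from the space of quadratic forms. On the sphere, this space contains the constants. We have
\begin{equation}\label{eq:N}
\min_A\Psi_H(A,m)=N\bigl(H-f(1)\kappa\,(u\tr m)^{2k}\bigr).
\end{equation}
Let $\Lambda$ be the set of even signed measures on $\Sph$ that have total variation at most $1$ and annihilate all quadratic forms. In the weak$^*$ topology, $\Lambda$ is compact and metrizable. By the Hahn--Banach theorem,
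\[
N(h)=\max_{\lambda\in\Lambda}\int h\,d\lambda .
\]
Since $d\ge2$, not every even function is a quadratic form, so $\Lambda\ne\{0\}$.

\begin{lemma}\label{lem:unique}
Almost surely, $\lambda\mapsto\int G\,d\lambda$ has a unique maximizer in $\Lambda$.
\end{lemma}

\begin{proof}
We use Lemma~2.6 of \citet{KP1990}. It states that a Gaussian process $Z$ with continuous paths on a $\sigma$-compact metric space, with $\mathrm{Var}(Z(s)-Z(t))>0$ for $s\ne t$, almost surely does not attain its supremum at two distinct points. So it suffices to show the following: if $\lambda$ is an even signed measure of total mass zero and $\mathrm{Var}\int G\,d\lambda=0$, then $\lambda=0$.

By Fubini's theorem, this variance equals $\int\lambda(\{u\colon|u\tr x|\le1\})^2\,dP(x)$. Now $P$ is spherically symmetric, $\|X\|$ has a density, and $\Pr(\|X\|>1)\ge1/2$. Hence there are uncountably many $s\in(0,1)$ such that
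\begin{equation}\label{eq:zone}
\lambda(\{u\colon|u\tr v|\le s\})=0\qquad\text{for almost every }v\in\Sph .
\end{equation}
Let $Y$ be a spherical harmonic of even degree $l$. The Funk--Hecke formula \citep[Section~3.4]{Groemer1996} gives
\[
\int_{\{v\colon|u\tr v|\le s\}}Y(v)\,dv=\gamma_l(s)\,Y(u),\qquad\gamma_l(s)=\int_{-s}^{s}C_l(y)(1-y^2)^{(d-3)/2}\,dy,
\]
where $C_l$ is a nonzero even polynomial. Each $\gamma_l$ is analytic on $(0,1)$ and not identically zero, so it has at most countably many zeros. Choose $s$ that satisfies~\eqref{eq:zone} and is a zero of no $\gamma_l$. Integrating~\eqref{eq:zone} against $Y$ gives $\int Y\,d\lambda=0$. The harmonics of even degree span a dense subspace of the even continuous functions. Hence $\lambda=0$.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $H$ be continuous and even. If $\lambda\mapsto\int H\,d\lambda$ has a unique maximizer in $\Lambda$, then no minimizer of $\Psi_H$ has $m=0$.
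\end{lemma}

\begin{proof}
Let $\lambda$ be the maximizer. It is not zero. Otherwise, since $\Lambda=-\Lambda$, every element of $\Lambda\ne\{0\}$ would be a maximizer.

We first show that $\lambda$ does not annihilate all quartic forms. Suppose that it does. Let $b$ be a quadratic form with $|b|\le1$ on $\Sph$ and $\int b\,d|\lambda|=0$. The measures $(1\pm b)\lambda$ are even, have the same total variation as $\lambda$, and annihilate all quadratic forms. So they belong to $\Lambda$. Their average is $\lambda$, hence both are maximizers, and uniqueness gives $b=0$ on the support of $\lambda$. Any quadratic form can be turned into such a $b$ by subtracting a constant and rescaling. Thus every quadratic form is constant on the support of $\lambda$, and the support is a single pair $\{u,-u\}$. An even measure of total mass zero on such a pair is zero, a contradiction.

On the sphere, every quartic form is also a form of degree $2k$, and the forms of degree $2k$ are spanned by the powers $(u\tr m)^{2k}$. So the homogeneous polynomial
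\[
m\longmapsto\int(u\tr m)^{2k}\,d\lambda(u)
\]
is not identically zero. Its average over $m\in\Sph$ is a multiple of $\lambda(\Sph)=0$. It therefore takes both signs. Choose $m$ so that $h(u)=f(1)\kappa(u\tr m)^{2k}$ satisfies $\int h\,d\lambda>0$.

For $s>0$ let $\lambda_s\in\Lambda$ attain $N(H-sh)$. As $s\downarrow0$, every cluster point of $\lambda_s$ attains $N(H)$, so $\lambda_s\to\lambda$. For small $s$ we obtain
\[
N(H-sh)=\int H\,d\lambda_s-s\int h\,d\lambda_s\le N(H)-s\int h\,d\lambda_s<N(H).
\]
By~\eqref{eq:N}, this says that $\min_A\Psi_H(A,s^{1/(2k)}m)<\min_A\Psi_H(A,0)$.
\end{proof}

\subsection{Completing the proof}\label{app:end}

The VC class $\mathcal C$ is $P$-Donsker. That is, $\sqrt n(P_n-P)$ converges weakly in $\ell^\infty(\mathcal C)$ to a $P$-Brownian bridge $B$, whose paths are bounded and uniformly continuous w.r.t.\ the $P$-mass of the symmetric difference. By the almost sure representation theorem \citep[Theorem~1.10.4 and Addendum~1.10.5]{VW1996}, the samples and $B$ can be defined on one space so that $\sqrt n(P_n-P)\to B$ uniformly on $\mathcal C$, almost surely.

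Since $P$ has a density, $(u,t,r)\mapsto B(S(u,t,r))$ is continuous, and almost surely no hyperplane contains more than $d$ points of a sample. So Lemma~\ref{lem:lim} applies almost surely with $\delta_n=n^{-1/2}$ and $H=G=B(S(\cdot,0,1))$. This proves (i). Lemmas~\ref{lem:unique} and~\ref{lem:descent} prove (ii).

By (i) and (ii), almost surely $0<\liminf\|m_n\|\le\limsup\|m_n\|<\infty$. Moreover,
\[
n^{1/(2k)}(\hS-I)=\beta\,m_nm_n\tr+n^{1/(2k)-1/2}A_n,
\]
and the last term tends to zero because $k\ge2$. Both rates follow.

Finally, let $d=k=2$ and $u=e^{i\theta}$. The quadratic forms are the functions $\mathrm{Re}(c_0+c_2e^{-2i\theta})$, and $(u\tr m)^4$ differs from $\frac18\mathrm{Re}(m^4e^{-4i\theta})$ by a quadratic form. So $f(1)(\kappa(u\tr m)^4-u\tr Au)$ ranges over all trigonometric polynomials of degree at most $2$ in the variable $2\theta$, with $c_4=f(1)\kappa m^4/8$. The best uniform approximation by such polynomials is unique \citep[Chapter~3]{Cheney1966}. Hence all minimizers of $\Psi_G$ share the value $m^4=8c_4/(\kappa f(1))$, and (iii) follows from (i) and (ii).\qed

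\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

For $(u,t)\in\R^d\times\R$, the variable $|u\tr X-t|$ has a unique median. Let $M(u,t)$ be its square. Uniqueness of the median makes $M$ continuous. Also, $M$ is homogeneous of degree $2$, and $M(0,t)=t^2$.

Assume (i). Then $M(u,u\tr\mu)=u\tr\Sigma(\mu)u$ for all $u,\mu\in\R^d$. So $M$ is a quadratic form on each subspace $\{(u,u\tr\mu)\colon u\in\R^d\}$. If $u$ and $v$ are linearly independent, any two vectors $x=(u,s)$ and $y=(v,t)$ lie in one such subspace, and therefore
\[
M(x+y)+M(x-y)=2M(x)+2M(y).
\]
Since $d\ge2$, such pairs $(x,y)$ are dense, and the identity holds for all $x,y\in\R^{d+1}$. A continuous solution of this equation is a quadratic form, by the argument of \citet{JvN1935}. Completing the square in $t$, we can write
\[
M(u,t)=(t-u\tr\mu_0)^2+u\tr\Sigma_0u .
\]
This gives the formula for $\Sigma(\mu)$. In particular, $\Sigma_0=\Sigma(\mu_0)$ is positive definite.

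Define $Y$ as in (ii), and let $Z=u\tr Y$ with $u\in\Sph$. The median of $|Z-t|$ is $\sqrt{1+t^2}$. With $b=t+\sqrt{1+t^2}$, this reads
\begin{equation}\label{eq:recip}
\Pr(-1/b\le Z\le b)=\tfrac12\qquad\text{for all }b>0 .
\end{equation}
Letting $b\to\infty$ gives $\Pr(Z<0)=1/2$. Subtracting this from~\eqref{eq:recip}, we get
\[
\Pr(0<Z\le b)=\Pr(Z\le-1/b)=\Pr(0<-1/Z\le b).
\]
So the laws of $Z$ and $-1/Z$ agree on $(0,\infty)$. The map $z\mapsto-1/z$ is an involution that exchanges the two half-lines, so the laws agree on $(-\infty,0)$ too. This is (ii).

Conversely, $z\mapsto-1/z$ exchanges $[-1/b,b]$ with its complement, up to finitely many points. So (ii) implies~\eqref{eq:recip}. Thus $(I+\mu\mu\tr,\mu)$ has depth $1/2$ w.r.t.\ the law of $Y$ for every $\mu$, and (i) follows by affine invariance.\qed

\section{Proof of Theorem~\ref{thm:cauchy}}\label{app:cauchy}

Write $\Sigma(\mu)=I+\mu\mu\tr$. Let $\omega(t)$ be the derivative of $p(t,r)$ w.r.t.\ $r^2$ at $r=g(t)$. It is continuous and positive. Let $Z$ be uniform on the ball about the origin for which $\Pr(|Z_1|\le1)=1/2$. Fix $e\in\Sph$, and let $Q_\rho$ be the law of $\rho e+\Sigma(\rho e)^{1/2}Z$. The pair $(\Sigma(\rho e),\rho e)$ has depth $1/2$ w.r.t.\ both $P$ and $Q_\rho$, hence w.r.t.\ all their mixtures.

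\emph{Step 1.} We claim that for some $\rho>R$, the equation
\begin{equation}\label{eq:nosol}
Q_\rho(\Sl(u,\Sigma(\mu),\mu))-\tfrac12+\omega(u\tr\mu)\,u\tr Au=0\qquad\text{for all }u\in\Sph
\end{equation}
has no solution with $A$ symmetric and $\|\mu\|\le R$. Suppose that there are solutions along a sequence $\rho\to\infty$. They are bounded. Along a subsequence, the first term in~\eqref{eq:nosol} then converges to a continuous function of $u$. Under $Q_\rho$, the projection on $u$ is distributed as $\rho\,u\tr e+\sqrt{1+\rho^2(u\tr e)^2}\,Z_1$. So the limit is zero when $u\tr e\ne0$. When $u\tr e=0$ the limit is positive, because the limiting slab contains the origin in its interior. This contradicts continuity. Fix such a $\rho$, and put $Q=Q_\rho$ and $P_\eps=(1-\eps)P+\eps Q$.

\emph{Step 2.} There are $c,\eps_0>0$ such that
\begin{equation}\label{eq:gap}
\Delta(\Sigma,\mu,P_\eps)\ge c\,\eps\qquad\text{for all }\Sigma,\ \|\mu\|\le R,\ 0<\eps\le\eps_0 .
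\end{equation}
Otherwise $\Delta(\Sigma_j,\mu_j,P_{\eps_j})=o(\eps_j)$ for some $\eps_j\to0$ and $\|\mu_j\|\le R$. Then $\Delta(\Sigma_j,\mu_j,P)=O(\eps_j)$. Since $f$ is continuous and positive, \eqref{eq:inv} holds with $t_0=R$. Hence $\Sigma_j=\Sigma(\mu_j)+\eps_jA_j$ with $A_j$ bounded. Take a subsequence with $(A_j,\mu_j)\to(A,\mu)$. Along it, $(P_{\eps_j}(\Sl(u,\Sigma_j,\mu_j))-\frac12)/\eps_j$ tends both to zero and to the left side of~\eqref{eq:nosol}. This contradicts Step 1.

\emph{Step 3.} Let $\eps\le\eps_0$. By~\eqref{eq:lip} and~\eqref{eq:gap}, if $\|P_n-P_\eps\|_{\mathcal C}<c\eps/2$, then $(\Sigma(\rho e),\rho e)$ is deeper in the sample than every pair with $\|\mu\|\le R$. So $\|\hmu\|>R$. This proves the second assertion of the theorem.

For the first, put $\eps_n=L/\sqrt n$, and let $E_n$ be the set of samples with $\|P_n-P_{\eps_n}\|_{\mathcal C}<c\eps_n/2$. By~\eqref{eq:vc}, we can fix $L$ so that $P_{\eps_n}^{\otimes n}(E_n)\ge1/2$ for all large $n$. The ratio $dQ/dP$ is bounded, so $\chi^2=\int(dQ/dP-1)^2\,dP$ is finite. By the Cauchy--Schwarz inequality,
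\[
\tfrac14\le P^{\otimes n}(E_n)\,(1+\eps_n^2\chi^2)^n\le P^{\otimes n}(E_n)\,e^{L^2\chi^2}.
\]
For large $n$ we have $\|\hmu\|>R$ on $E_n$, which completes the proof.\qed

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

(i) By~\eqref{eq:vc}, $\|P_n-P\|_{\mathcal C}\le(1+C_0)\zeta$ with probability at least $1-\alpha$. On that event, \eqref{eq:lip} and a comparison with $(I,0)$ give $\Delta(\hS,\hmu,P)\le2(1+C_0)\zeta$. Apply Lemma~\ref{lem:loc}.

(ii) Let $Q$ be centered normal with covariance matrix $\mathrm{diag}(v_1,v_0,\dots,v_0)$, where $v_0\ne v_1$. For any sequence $\eps_j\downarrow0$, Lemma~\ref{lem:lim} applies to $P_{\eps_j}$ with $\delta_j=\eps_j$ and
\[
H(u)=h(u_1^2),\qquad h(w)=2\Phi\bigl((v_0+(v_1-v_0)w)^{-1/2}\bigr)-\tfrac32 .
\]
The second derivative of $v\mapsto\Phi(v^{-1/2})$ has the sign of $3v-1$. Take $v_0,v_1>1/3$ if $\kappa>0$, and $v_0,v_1<1/3$ if $\kappa<0$. Then $\kappa h''>0$ on $[0,1]$.

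Averaging a quadratic form over the orthogonal maps that fix the first coordinate turns it into $a+bu_1^2$. Thus, for any continuous $\tilde h$, the number $N(\tilde h(u_1^2))$ is the uniform distance of $\tilde h$ from the affine functions on $[0,1]$. If $\tilde h$ is convex or concave, this is half the largest vertical distance between $\tilde h$ and its chord.

For small $s>0$, the function $h_s(w)=h(w)-s\kappa w^k$ still satisfies $\kappa h_s''>0$. At the point $w$, its distance from its chord is that of $h$ minus $s|\kappa|(w-w^k)$. The largest distance is attained in $(0,1)$, so $N(h_s(u_1^2))<N(H)$. By~\eqref{eq:N}, no minimizer of $\Psi_H$ has $m=0$.

It follows that there are $c,C,\eps_0>0$ such that, for $\eps\le\eps_0$, every pair whose depth w.r.t.\ $P_\eps$ is within $\eps^2$ of the supremum satisfies
\[
\|\mu\|\ge c\,\eps^{1/(2k)}\qquad\text{and}\qquad\|\Sigma-I-\beta\mu\mu\tr\|\le C\eps .
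\]
Indeed, a sequence of counterexamples would contradict Lemma~\ref{lem:lim}. Such a pair has $\|\Sigma-I\|\ge|\beta|c^2\eps^{1/k}-C\eps$. By~\eqref{eq:lip}, almost surely $(\hS,\hmu)$ is such a pair for all large $n$. Decreasing $\eps_0$ if necessary gives the claim.\qed

\section{Proof of Theorem~\ref{thm:break}}\label{app:break}

Here $F$ and $f$ are the standard, unscaled marginal distribution function and density, and $q=F^{-1}(3/4)<1$. We keep the notation $p(t,r)$ and put $\eta=\eps/(1-\eps)$. For every $Q$ and every pair,
\begin{equation}\label{eq:mix}
\tfrac12-\Delta(\Sigma,\mu,P)\ \le\ \frac{\SHD(\Sigma,\mu,P_\eps)}{1-\eps}\ \le\ \tfrac12-\Delta(\Sigma,\mu,P)+\eta .
\end{equation}
We also use the following fact: if $\mu$ is bounded and $\Delta(\Sigma,\mu,P)\le\eta'$ for some $\eta'<1/2$, then the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$. This holds because $p(t,r)\to0$ as $r\to0$ and $p(t,r)\to1$ as $r\to\infty$, uniformly for bounded $t$.

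\subsection{Slabs of remote ellipsoids}

For $a>0$ put $\psi_a(t)=p(t,\sqrt{a+t^2})-\frac12$. The slab $\Sl(u,aI+\mu\mu\tr,\mu)$ has $P$-mass $\frac12+\psi_a(u\tr\mu)$. With $t=\sqrt a\sinh(s/2)$,
\[
\psi_a(t)=F(\sqrt a\,e^{s/2})+F(\sqrt a\,e^{-s/2})-\tfrac32 .
\]
Hence $\eta^*=\inf_a\sup_t|\psi_a(t)|$. The supremum is continuous in $a$, because $zf(z)$ is bounded.

\begin{lemma}\label{lem:shape}
For $0<a<1$, the function $\psi_a$ on $[0,\infty)$ first strictly increases and then strictly decreases to $0$.
\end{lemma}

\begin{proof}
The limit at infinity is $0$. The derivative in $s$ has the sign of
\[
L(s)=s+\log f(\sqrt a\,e^{s/2})-\log f(\sqrt a\,e^{-s/2}),
\]
and $L(0)=0$. In the normal case, $L'(s)=1-a\cosh s$. In the Student case,
\[
L'(s)=\frac{1-\nu}2+\frac{\nu+1}2\cdot\frac{\nu^2-a^2}{\nu^2+a^2+2a\nu\cosh s},\qquad L'(0)=\frac{\nu(1-a)}{\nu+a}.
\]
In both cases $L'$ starts positive and strictly decreases to a negative (possibly infinite) limit. So $L$ is first positive and then negative on $(0,\infty)$.
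\end{proof}

Since $\psi_{q^2}(0)=0$, Lemma~\ref{lem:shape} shows that $\psi_{q^2}$ is nonnegative and not identically zero. Also $\psi_{q^2}\le1/4$. As $\psi_a(0)$ is close to $0$ only for $a$ close to $q^2$, we get $0<\eta^*\le1/4$. For $a\ge q^2$ we have $\psi_a\ge\psi_{q^2}\ge0$. By continuity, the infimum defining $\eta^*$ may therefore be restricted to $a<q^2$.

\subsection{No breakdown below the threshold}

Let $\eta<\eta'<\eta^*$, and let $K$ be the set of pairs with $\Delta(\Sigma,\mu,P)\le\eta'$. We show that the centers in $K$ are bounded. Suppose that $(\Sigma_j,\mu_j)\in K$ and $\rho_j=\|\mu_j\|\to\infty$. Lemma~\ref{lem:plane} gives $a_j,b_j$ with
\[
\bigl|p\bigl(t,\sqrt{a_j+b_jt^2}\bigr)-\tfrac12\bigr|\le\eta'\qquad\text{for }0\le t\le\rho_j .
\]
Taking $t=0$ shows that, along a subsequence, $a_j\to a\in(0,\infty)$. Now take $t=\rho_j$. Since $p(\rho_j,r)=F(r-\rho_j)+o(1)$ uniformly in $r>0$, the difference $\sqrt{a_j+b_j\rho_j^2}-\rho_j$ is bounded. Hence $b_j\to1$. Passing to the limit for each fixed $t$ gives $\sup_t|\psi_a(t)|\le\eta'<\eta^*$, a contradiction.

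So $K$ is compact. By~\eqref{eq:mix}, the pair $(q^2I,0)$ has depth at least $(1-\eps)/2$ w.r.t.\ $P_\eps$. Every pair outside $K$ has depth at most $(1-\eps)(\frac12-\eta'+\eta)$. Part (i) now follows from~\eqref{eq:lip}.

\subsection{Breakdown above the threshold}

A smaller contamination is a special case of a larger one, since $Q$ may be mixed with $P$. So we may assume $\eta^*<\eta<1/2$. Choose $a<q^2$ and $\gamma\in(0,1/2)$ with $\sup_t|\psi_a(t)|<(1-\gamma)\eta$. We have $\psi_a(0)<0$. By Lemma~\ref{lem:shape}, there is $t_1>0$ such that $\psi_a<0$ on $[0,t_1)$ and $\psi_a>0$ on $(t_1,\infty)$. Choose $0<t_-<t_1<t_+$ with $|\psi_a|\le\eta/4$ on $[t_-,t_+]$, and put
\[
W(t)=\begin{cases}1&\text{if }|t|\le t_-,\\ 1/2&\text{if }t_-<|t|\le t_+,\\ \gamma&\text{if }|t|>t_+.\end{cases}
\]
Checking the three ranges separately, we find $c>0$ such that for all $t$,
\begin{equation}\label{eq:margin}
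\psi_a(t)+\eta\,W(t)\ge c\qquad\text{and}\qquad-\psi_a(t)+\eta\,(1-W(t))\ge c .
\end{equation}

Fix $e\in\Sph$ and let $\mu=\rho e$ and $\Sigma=aI+\mu\mu\tr$. Let $Q_\rho$ put masses $\gamma$, $\frac12-\gamma$ and $\frac12$ at the points $\mu$, $x_+$ and $x_-$, respectively, where
\[
x_\pm=\Bigl(1+\sqrt{1+a/t_\pm^2}\Bigr)\mu .
\]
With $t=u\tr\mu$, the point $x_\pm$ lies in $\Sl(u,\Sigma,\mu)$ if and only if $(1+a/t_\pm^2)t^2\le a+t^2$, that is, $|t|\le t_\pm$. Hence $Q_\rho(\Sl(u,\Sigma,\mu))=W(t)$ and $Q_\rho(\cSl(u,\Sigma,\mu))\ge1-W(t)$. With $Q=Q_\rho$, \eqref{eq:margin} gives
\begin{equation}\label{eq:far}
\SHD(\Sigma,\mu,P_\eps)\ge(1-\eps)\bigl(\tfrac12+c\bigr)\qquad\text{for every }\rho>0 .
\end{equation}

It remains to show that the pairs $(\Sigma',\mu')$ with $\|\mu'\|\le R$ have depth at most $(1-\eps)/2+o(1)$, uniformly as $\rho\to\infty$. By~\eqref{eq:mix}, we need only consider those with $\Delta(\Sigma',\mu',P)\le\eta$. They lie in a compact set that does not depend on $\rho$. Take a unit vector $u_0\perp e$. There are two cases.
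\begin{itemize}
\item Suppose that $P(\Sl(u_0,\Sigma',\mu'))>1/2$. Then the origin is an interior point of this slab, and so is every point of the line spanned by $e$. Thus $Q_\rho(\cSl(u_0,\Sigma',\mu'))=0$, and the depth is at most $(1-\eps)/2$.
\item Suppose that $P(\Sl(u_0,\Sigma',\mu'))\le1/2$. Tilt $u_0$ to $u=\sqrt{1-1/\rho}\,u_0+\rho^{-1/2}e$. Each of the three atoms $x$ has $u\tr x\ge\sqrt\rho$, so $Q_\rho(\Sl(u,\Sigma',\mu'))=0$ for large $\rho$. Also $P(\Sl(u,\Sigma',\mu'))\le\frac12+o(1)$. Both statements are uniform on the compact set, and the depth is at most $(1-\eps)/2+o(1)$.
\end{itemize}
For large $\rho$, the pair in~\eqref{eq:far} is therefore deeper by at least $(1-\eps)c/2$ than every pair with $\|\mu'\|\le R$. Part (ii) follows from~\eqref{eq:lip}.\qed

\end{document}
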